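# Diffusion condensation under a spectral gap alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion condensation moves each data point to a kernel-weighted average of the data, rebuilds the kernel, and repeats. Huguet et al. proved that it converges to a point if every diffusion operator has spectral gap at least $\delta$ and the degrees have summable variation. Their bound deteriorates with that variation. We prove rates that need no assumption on the degrees or on the bandwidth schedule. For $N$ points in $\mathbb R^d$ and log-concave radial kernels, which may change at every step, the diameter halves within $O(\Lambda^2\delta^{-3}\log^2N)$ steps, where $\Lambda=\min\{N,17^d\}$. This covers the box, Gaussian and Laplace kernels. The factor $\log^2N$ is optimal already in the plane, and a power of $\Lambda$ is necessary even for a fixed kernel. For arbitrary nonincreasing radial kernels, with or without density normalization, we give a bound polynomial in $N$ and $1/\delta$.

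## 1. Introduction

A diffusion operator summarizes the geometry of a dataset at the scale of one bandwidth. Diffusion condensation [5] produces a whole hierarchy of scales by applying the operator to the data and recomputing it from the result. The hierarchy is complete once the data have collapsed to a point, so the time to collapse is a basic quantity.

For powers of a single operator, this time is controlled by the spectrum. In condensation, each operator contracts a different norm, weighted by its own degrees. The spectral theorem of Huguet et al. [10] pays for every change of norm, and therefore requires the degrees to settle. For general sequences of graphs, changing degrees can delay convergence for exponentially many steps, even with a constant gap.

In this paper, we show that this does not happen when the kernel is a nonincreasing function of the distance between the points being moved. For log-concave kernels, a high moment of the pairwise distances decreases at every step, whatever the degrees. This determines the worst-case halving time up to a constant factor for each fixed dimension $d\ge2$ and each fixed small gap.

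Section 2 gives the setting, earlier work and our results. Section 3 develops two geometric estimates, and Section 4 combines them with the gap to prove the upper bounds. Section 5 constructs slow processes.

## 2. Diffusion condensation

### 2.1. Notations and setup

Let $\mathsf X_t=(x_t(i))_{i\le N}$ be a dataset of $N\ge2$ points in $\mathbb R^d$, with repetitions allowed. A *profile* is a nonincreasing function $g:[0,\infty)\to[0,1]$ with $g(0)=1$. Given any profiles $g_0,g_1,\dots$, the process is
$$K_t(i,j)=g_t(|x_t(i)-x_t(j)|),\quad d_t(i)=\sum_jK_t(i,j),\quad P_t(i,j)=\frac{K_t(i,j)}{d_t(i)},\quad \mathsf X_{t+1}=P_t\mathsf X_t .$$
As in the analysis of [10], we use one diffusion step per iteration and do not merge points. The convex hulls are nested, so the diameter never increases.

The matrix $P_t$ is reversible for the probability $\pi_t\propto d_t$. Its *gap* is $\gamma_t=1-\lambda_{t,2}$, where $\lambda_{t,2}$ is the second largest eigenvalue. Since $\operatorname{tr}P_t\ge1$, we have $\gamma_t\le1$.

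For a single step we drop $t$, write $x_i$ and $x_i'$ for the old and new positions, and put $r_{ij}=|x_i-x_j|$ and $D=\operatorname{diam}\mathsf X$. A set in place of an index denotes a sum, and $\operatorname{vol}A=\sum_{i\in A}d(i)$. The variational formula for the gap, and its special case for indicators, read
$$\gamma\sum_id(i)(f_i-\pi f)^2\le\tfrac12\sum_{i,j}K(i,j)(f_i-f_j)^2,\tag{2.1}$$
$$\gamma\,(1-\pi(A))\operatorname{vol}A\le K(A,A^c).\tag{2.2}$$

We also use *Doeblin's bound*. If every row of a stochastic matrix dominates $\beta$ times a common probability vector, then the matrix multiplies diameters by at most $1-\beta$, and its nontrivial eigenvalues have modulus at most $1-\beta$.

The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout,
$$\Lambda=\min\{N,17^d\}.$$

### 2.2. Related work and open questions

Huguet et al. give two rates. The geometric one [10, Theorem 3.5], like that of Cheng [7], needs a lower bound on every kernel entry. The spectral one [10, Theorem 4.4] bounds the nonconstant part of a diffused function $f$ by
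$$\|d_0\|_\infty^{1/2}\prod_{s<t}\lambda_{s,2}\ \prod_{s<t}\big(1+\sqrt N\,\|d_s-d_{s+1}\|_2\big)^2\ \|f\|_2.\tag{2.3}$$
Convergence is deduced when $\gamma_t\ge\delta$ and $\sum_t\|d_t-d_{t+1}\|_2<\infty$. For increasing degrees, their estimate of this sum bounds the second product by $\exp(2N^{5/2})$.

Convergence without a rate does not need the degree assumption. It follows from (2.2) and the theorem of Touri and Nedić on balanced chains [15, Theorem 1]. The question is how long it takes.

General bounds for averaging over changing graphs are exponential in $N$ [6, 13]. The better bounds we know for such sequences assume that the stationary weights are constant [13], stable [14] or monotone [12].

With a fixed kernel, condensation is the blurring mean shift, whose convergence Yamasaki and Tanaka [16] study through an energy that depends on the kernel. The fixed box kernel gives the Hegselmann–Krause model. It freezes in $O(N^4)$ steps with no gap hypothesis [4, 11] and can need $\Omega(N^3)$ steps [17]. These energies are tied to one bandwidth.

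This leaves two questions. Does a gap alone force fast condensation under every schedule? If so, how does the time depend on $N$ and $d$?

### 2.3. Theoretical contributions

Let $T(N,d,\delta)$ be the supremum of the $t$ for which some process with log-concave profiles has $\gamma_0,\dots,\gamma_{t-1}\ge\delta$ and $\operatorname{diam}\mathsf X_t>\frac12\operatorname{diam}\mathsf X_0$. Theorems 4.6, 5.1 and 5.3 give
$$c\max\{\log^2N,\ \Lambda^{c}\}\ \le\ T(N,d,\delta)\ \le\ C\Lambda^2\delta^{-3}\log^2N.\tag{2.4}$$
The upper bound always holds. The lower bound holds for $d\ge2$, large $N$, and $\delta$ at most an absolute constant $\delta_0$. For fixed $\delta\le\delta_0$, the halving time is thus $\Theta(\log^2N)$ in each fixed dimension $d\ge2$, and $N^{\Theta(1)}$ when $d\ge\log N$.

Proposition 4.2 and Theorem 4.8 give polynomial bounds that also cover the remaining kernels of [10].

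### 2.4. Kernels

**Definition 2.1.** A profile $g$ is *log-concave* if $-\log g$ is convex, with the value $+\infty$ allowed. Its *scale* is $\epsilon=\sup\{r:g(r)\ge1/e\}$.

Examples are the box profile $\mathbf 1_{r\le\epsilon}$ and the $\alpha$-decay profile $\exp(-(r/\epsilon)^\alpha)$ with $\alpha\ge1$, which includes the Laplace and Gaussian kernels.

Log-concavity gives $g(\theta r)\ge g(r)^\theta$ for $0<\theta\le1$. Hence, if $\epsilon=1$,
$$g(r)\ge e^{-r}\ \ (r<1),\qquad g(r)\le e^{1-r},\qquad g(r/2)\ge\sqrt{g(r)}.\tag{2.5}$$
If $\epsilon=0$, then $g$ vanishes on $(0,\infty)$. This case cannot occur when $\gamma>0$ and $D>0$.

**Definition 2.2.** A *$W$-weighted* kernel has the form $K_t(i,j)=a_t(i)a_t(j)\,g_t(|x_t(i)-x_t(j)|)$ with $1/W\le a_t(i)\le1$.

Density normalization with exponent $\beta\ge0$ is of this form, with $W=N^\beta$. Section 2.1 applies to weighted kernels without change. Kernels are unweighted unless stated otherwise.

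## 3. Geometric properties of a condensation step

### 3.1. Moments of the pairwise distances

Define the local variance and the local second moment about $x_j$ by
$$v_i=\sum_lP(i,l)|x_l-x_i'|^2,\qquad w(i,j)=\sum_lP(i,l)|x_l-x_j|^2 .$$
If $J\sim P(i,\cdot)$ and $L\sim P(k,\cdot)$ are independent, then
$$|x_i'-x_k'|^2=\mathbb E|x_J-x_L|^2-v_i-v_k,\qquad \mathbb E\,w(i,J)=2v_i.\tag{3.1}$$

The diameter therefore shrinks when all local variances are large. However, a point can have a tiny variance despite a large gap, for instance when it jumps onto a much heavier cluster. To account for such moves we track
$$E_p(\mathsf X)=\sum_{i,k}|x_i-x_k|^{2p},$$
which also counts the pairs that are far apart. Its evolution is controlled by the penalized column sums
$$c_j(s)=\sum_iP(i,j)\,e^{-s\,w(i,j)}.$$

**Lemma 3.1.** *If $p\ge1$, $D>0$ and $s=p/(2D^2)$, then*
$$E_p(P\mathsf X)\le\sum_{j,l}c_j(s)\,c_l(s)\,r_{jl}^{2p}.$$

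*Proof.* By (3.1),
$$|x_i'-x_k'|^2=\mathbb E\big[r_{JL}^2-\tfrac12w(i,J)-\tfrac12w(k,L)\big].$$
Apply Jensen's inequality to $a\mapsto a_+^p$, and use $(a-b)_+^p\le a^pe^{-pb/D^2}$ for $0\le a\le D^2$ and $b\ge0$. This gives
$$|x_i'-x_k'|^{2p}\le\sum_{j,l}P(i,j)e^{-sw(i,j)}\,P(k,l)e^{-sw(k,l)}\,r_{jl}^{2p}.$$
Sum over $i$ and $k$. ∎

### 3.2. Contributions from distant points

The next lemma refines the covering argument behind the $L^1$ bounds for kernel averages of Devroye and Wagner [8] and Aldaz [1].

**Lemma 3.2.** *Let $g$ be log-concave of scale $1$, and let $B_j=\{i:r_{ij}<1/4\}$. For every $j$ and $s>0$,*
$$\sum_iP(i,j)e^{r_{ij}/8}\le C\Lambda,\qquad\sum_{i\notin B_j}P(i,j)e^{-sw(i,j)}\le\frac{22\Lambda}s.$$

*Proof.* Consider a shell $\{i:r\le r_{ij}<2r\}$. By a volume comparison, a maximal $r/4$-separated subset of it has at most $17^d$ points. So the shell splits into at most $\Lambda$ nonempty cells of diameter at most $r/2$.

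For $i$ in a cell $Q$, (2.5) gives $P(i,Q)\ge|Q|\sqrt{g(r)}/d(i)$. Therefore
$$P(i,j)\le\frac{g(r)}{d(i)}\le\sqrt{g(r)}\,\frac{P(i,Q)}{|Q|},\qquad w(i,j)\ge r^2P(i,Q).$$
The shell thus contributes at most $\Lambda e^{(1-r)/2}e^{r/4}$ to the first sum. To the second it contributes at most $\Lambda\sup_{u\ge0}ue^{-sr^2u}\le\Lambda/(sr^2)$. Sum these bounds over $r=2^k/4$, $k\ge0$.

Finally, $d(i)\ge e^{-1/2}|B_j|$ for $i\in B_j$, so $B_j$ contributes at most $2$ to the first sum. ∎

## 4. Spectral properties of the condensation process

We begin with a case in which (3.1) suffices, at a cost polynomial in $N$. We then prove the main theorem, and finally treat arbitrary profiles.

### 4.1. A simple case

Let $\rho$ be the least radius for which the graph $\{r_{ij}\le\rho\}$ is connected. Then $D\le N\rho$.

**Lemma 4.1.** *For a $W$-weighted kernel, $P(i,j)\ge g(r_{ij})/(NW)$ and $g(\rho)\ge\gamma/(NW)$.*

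*Proof.* The first bound follows from $P(i,j)=a(j)g(r_{ij})/\sum_la(l)g(r_{il})$.

For the second we may assume $\rho>0$. Some nontrivial cut $(S,S^c)$ has all its crossing distances at least $\rho$. Every set $A$ has $\operatorname{vol}A\ge a(A)/W$, so (2.2) gives
$$\gamma\le g(\rho)\,a(S)a(S^c)\Big(\frac1{\operatorname{vol}S}+\frac1{\operatorname{vol}S^c}\Big)\le NWg(\rho).\qquad∎$$

**Proposition 4.2.** *For each $\alpha>0$ there is $c_\alpha>0$ such that, for $W$-weighted $\alpha$-decay kernels with arbitrary bandwidths,*
$$\operatorname{diam}\mathsf X_t\le\exp\Big(-\frac{c_\alpha}{N^4W^2}\sum_{s<t}\gamma_s\Big)\operatorname{diam}\mathsf X_0 .$$

*Proof.* Consider one step with $D>0$, rescaled so that $g(r)=e^{-r^\alpha}$. Put $r_0=\rho/(2(1+\alpha)(1+\rho^\alpha))$. Then $(\rho+r_0)^\alpha\le\rho^\alpha+1$.

Fix $i$. Some point lies at distance at least $\rho$ from $x_i$. By connectivity, some $j$ therefore has $u=r_{ij}\in(r_0,r_0+\rho]$.

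If $u\ge\rho/2$, then $g(u)u^2\ge g(\rho)\rho^2/(4e)$. Otherwise $g(u)u^2\ge g(\rho/2)r_0^2\ge c_\alpha g(\rho)\rho^2$, because $e^{(1-2^{-\alpha})y}/(1+y)^2$ is bounded away from zero for $y\ge0$. In both cases, adjusting $c_\alpha$, Lemma 4.1 gives
$$v_i\ge\tfrac12\min\{P(i,i),P(i,j)\}\,u^2\ge c_\alpha\gamma D^2/(N^4W^2).$$
By (3.1), $\operatorname{diam}(P\mathsf X)^2\le D^2-2\min_iv_i$. Iterate. ∎

### 4.2. Log-concave kernels

The gap enters twice: it limits the diameter in units of the scale, and it pushes most penalized column sums below one. The first lemma is a form of the classical fact that a Poincaré inequality implies exponential concentration [9].

**Lemma 4.3.** *If $g$ is log-concave of scale $\epsilon$ and $\gamma>0$, then $D\le C\epsilon\sqrt{\Lambda/\gamma}\,\log N$.*

*Proof.* We may assume $\epsilon=1$. Fix a unit vector $\theta$, and translate so that $0$ is a $\pi$-median of $\langle\theta,x_i\rangle$. For $0<a\le1/16$ let $f_i=e^{a\langle\theta,x_i\rangle}$. Then
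$$(f_i-f_j)^2\le a^2r_{ij}^2e^{ar_{ij}}f_if_j\le Ca^2e^{r_{ij}/8}\Big(f_j^2\frac{d(j)}{d(i)}+f_i^2\frac{d(i)}{d(j)}\Big).$$
By (2.1) and Lemma 3.2, $\operatorname{Var}_\pi f\le Ca^2\Lambda\gamma^{-1}\|f\|^2$, where the norm is that of $L^2(\pi)$. Choose $a=c\sqrt{\gamma/\Lambda}$ so that this is at most $\|f\|^2/4$.

Since $\pi(f>1)\le1/2$, we obtain
$$\tfrac{\sqrt3}2\|f\|\le\pi f\le1+\tfrac1{\sqrt2}\|f\|,$$
and so $\|f\|\le7$. As $\pi(i)\ge N^{-2}$, it follows that $\langle\theta,x_i\rangle\le a^{-1}\log(7N)$ for all $i$. The same holds for $-\theta$, and $\theta$ was arbitrary. ∎

**Lemma 4.4.** *Let $g$ be log-concave of scale $1$. For all $j$ and $s>0$ we have $c_j(s)\le e^{31\Lambda/s}$. If $\pi(B_j)\le1/2$, then*
$$c_j(s)\le e^{31\Lambda/s-\gamma/32}.$$

*Proof.* Write $B=B_j$, $m=|B|$, $u_i=r_{ij}$ and $h_i=P(i,B^c)$. Let $\mu^2$ and $\bar h$ be the averages of $u_i^2$ and $h_i$ over $B$. Note that $\mu\le1/4$.

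For $i,l\in B$, (2.5) gives $K(i,l)\ge e^{-u_i-u_l}\ge1/2$. By Jensen's inequality, $K(i,B)\ge me^{-u_i-\mu}$. Since $1/d(i)=(1-h_i)/K(i,B)$, every $i\in B$ satisfies
$$P(i,j)\le\frac{(1-h_i)(1+2u_i+2\mu)}m,\qquad w(i,j)\ge(1-h_i)\frac{\mu^2}2+\frac{h_i}{16}\ge\frac{\mu^2}2 .$$
Hence
$$\sum_{i\in B}P(i,j)e^{-sw(i,j)}\le(1-\bar h+4\mu)\,e^{-s\mu^2/2}\le e^{-\bar h+8/s}.\tag{4.1}$$

We claim that $\bar h\ge\gamma/32$ when $\pi(B)\le1/2$. This is clear if $\bar h>1/4$. Otherwise let $A=\{i\in B:h_i\le1/2\}$. Then $|B\setminus A|\le2\bar hm\le m/2$, and $m/2\le d(i)\le2m$ on $A$. So (2.2) yields
$$\frac{\gamma m^2}8\le K(A,A^c)\le|A|\,|B\setminus A|+\sum_{i\in A}h_id(i)\le4\bar hm^2,$$
which proves the claim.

Add the second bound of Lemma 3.2 to (4.1). Both assertions follow, since $22e^{1/32}<23$. ∎

**Lemma 4.5.** *Let $g$ be log-concave of scale $\epsilon$, let $D>0$, and let $\gamma\ge\delta>0$. For a sufficiently large absolute constant $C$,*
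$$p\ge C\Big(\frac{\Lambda D^2}{\delta\epsilon^2}+\log\frac N\delta\Big)\quad\Longrightarrow\quad E_p(P\mathsf X)\le e^{-\delta/100}E_p(\mathsf X).$$

*Proof.* Note that $D^{2p}\le E_p(\mathsf X)\le N^2D^{2p}$.

If $D<\epsilon$, all entries of $P$ are at least $1/(eN)$. Doeblin's bound then gives $E_p(P\mathsf X)\le N^2(1-1/e)^{2p}E_p(\mathsf X)\le E_p(\mathsf X)/2$.

Otherwise rescale so that $\epsilon=1\le D$. With $s=p/(2D^2)$, the hypothesis gives $62\Lambda/s\le\delta/64$. Call $j$ *heavy* if $\pi(B_j)>1/2$.

By Lemma 4.4, $c_j(s)c_l(s)\le e^{-\delta/64}$ unless $j$ and $l$ are both heavy. If both are heavy, then $c_j(s)c_l(s)\le2$. Moreover $B_j$ then meets $B_l$, so $r_{jl}<1/2\le D/2$. Lemma 3.1 now gives
$$E_p(P\mathsf X)\le\big(e^{-\delta/64}+2N^24^{-p}\big)E_p(\mathsf X).$$
Finally, $2N^24^{-p}\le\delta/200\le e^{-\delta/100}-e^{-\delta/64}$. ∎

By Lemma 4.3, a single exponent $p$ works for every dataset and every scale. This gives our main result.

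**Theorem 4.6.** *Let $g_0,g_1,\dots$ be any log-concave profiles. If $\lambda_{s,2}\le1-\delta$ for all $s<t$, where $\delta>0$, then*
$$\operatorname{diam}\mathsf X_t\le2\exp\Big(-\frac{c\,\delta^3\,t}{\Lambda^2\log^2N}\Big)\operatorname{diam}\mathsf X_0 .$$

*Proof.* Take $p=C\Lambda^2\delta^{-2}\log^2N$ with $C$ large. By Lemma 4.3, this $p$ satisfies the hypothesis of Lemma 4.5 at each step at which the diameter is positive. Hence $E_p(\mathsf X_t)\le e^{-\delta t/100}E_p(\mathsf X_0)$, and
$$\operatorname{diam}\mathsf X_t\le N^{1/p}e^{-\delta t/(200p)}\operatorname{diam}\mathsf X_0.\tag{4.2}$$
It remains to note that $N^{1/p}\le2$. ∎

For fixed or doubling bandwidths, the dependence on the target accuracy separates from the other parameters.

**Corollary 4.7.** *Suppose that the profiles are log-concave with scales $\epsilon_t\ge\epsilon_0$, and that $\gamma_t\ge\delta$ for all $t$. For $0<\zeta<\operatorname{diam}\mathsf X_0$, the diameter is at most $\zeta$ after*
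$$C\Lambda^2\delta^{-3}\log^2N+3\log(\operatorname{diam}\mathsf X_0/\zeta)$$
*steps.*

*Proof.* Apply Lemma 4.3 at time $0$. Once the diameter is at most $2^{-k}\operatorname{diam}\mathsf X_0$, Lemma 4.5 holds at all later steps with
$$p_k=C\big(4^{-k}\Lambda^2\delta^{-2}\log^2N+\log(N/\delta)\big).$$
As in (4.2), the next halving takes $O(p_k/\delta)$ steps. After $O(\log(N/\delta))$ halvings the diameter is below $\epsilon_0$, and the times add up to the first term. From then on, Doeblin's bound gives a factor $1-1/e$ per step. ∎

### 4.3. General radial kernels

Without log-concavity there may be no single scale. A counting argument still gives a polynomial bound.

**Theorem 4.8.** *For $W$-weighted kernels with arbitrary profiles and gaps at least $\delta$, in any dimension, the diameter halves within $CN^{11}W^6\delta^{-3}$ steps.*

*Proof.* Put $\beta=\delta/(NW)^2$, $r=\beta/(50N^2)$ and $\eta=\beta r^2$. We show that $N$ steps multiply the squared circumradius by at most $1-\eta$. This suffices, since the circumradius and the diameter agree within a factor of two.

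Let $\mathsf X_0$ lie in the unit ball. Suppose the squared circumradius of $\mathsf X_N$ exceeds $1-\eta$. Then $\operatorname{diam}\mathsf X_N\ge1/2$, and some $z\in\mathsf X_N$ has $|z|^2>1-\eta$. In particular, $\rho_t\ge1/(2N)$ for $t\le N$.

Call $i$ and $l$ *neighbors* at time $t$ if their distance is at most $\rho_t$, allowing $i=l$. By Lemma 4.1, neighbors have $P_t(i,l)\ge\beta$. Let $A_t=\{i:|x_t(i)-z|\le r\}$, and for $t<N$ put
$$H_t(i)=\sum_lP_t(i,l)|x_t(l)-z|^2\le1-2\langle x_{t+1}(i),z\rangle+|z|^2 .$$

Since $z\in\operatorname{conv}\mathsf X_{t+1}$, some $i$ has $\langle x_{t+1}(i),z\rangle\ge|z|^2$, and hence $H_t(i)\le\eta$. All neighbors of this $i$ lie in $A_t$. So $A_t$ is nonempty, and every point outside $A_t$ is at distance more than $\rho_t-r\ge1/(4N)$ from $z$.

If $j\in A_{t+1}$, then $H_t(j)\le\eta+2r<\beta/(4N)^2$. So all neighbors of $j$ at time $t$, including $j$ itself, lie in $A_t$. But $A_t$ is a proper subset, because $2r<1/2$. By connectivity, one of its elements has a neighbor outside it.

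Thus $A_{t+1}\subsetneq A_t$ for all $t<N$, which is impossible since $|A_0|<N$. ∎

**Remark 4.9.** No polynomial bound holds for general symmetric matrices $K_t$. The following example is a variant, with constant gap, of the rotating stars of [3, 13].

Put blocks of $n$ points at $-1$, $0$ and $1$, with a loop at each point. At step $t$, join point number $t\bmod n$ of each outer block to its whole block and to the middle block. Then $P_t^2(i,j)\ge1/(6n)$ for every middle point $j$, so $\lambda_{t,2}^2\le5/6$.

The middle block stays at $0$ by symmetry. Let $b_t$ be the position of the active point on the right. It equals $1$ for $t<n$. Later, that point has just been averaged with the previous $n-1$ active points, so $b_t\ge(1-2^{1-n})\min_{s<t}b_s$. Halving the diameter therefore takes $2^{\Omega(N)}$ steps.

## 5. Slow condensation processes

We now prove the lower bounds in (2.4). The proofs of two auxiliary lemmas are in the appendices.

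### 5.1. A planar process

**Theorem 5.1.** *There is $\delta_0>0$ with the following property. For all large $N$, some $N$ points in the plane, condensed with box kernels of radii alternating between $27.5$ and $37$, satisfy $\gamma_t\ge\delta_0$ and $\operatorname{diam}\mathsf X_t>\frac12\operatorname{diam}\mathsf X_0$ for all $t\le c\log^2N$.*

In particular, the degree factor in (2.3) cannot be replaced by a polynomial in $N$.

A ring of $n$ equal clusters needs order $n^2$ steps to shrink [4], but its gap is small. Geometrically growing masses give a constant gap, but they make the clusters drift toward the heaviest one. We cancel this drift by alternating two bandwidths. The idea that changing conductances can create a drift appears in [2].

Let $G_0$ be the nearest-neighbor graph on $\mathbb Z$ with loops, and let $G_1$ also contain the edges $\{4k+1,4k+3\}$. Given masses $m(j)>0$, let $Q_t(j,\cdot)$ be the probability proportional to $m$ on the neighbors of $j$ in $G_t$. Time indices of $G$, $Q$ and $\xi$ are read modulo $2$. Define reference positions on $j=0,1,2,3$ by
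$$\xi_0^\circ=(0,25,40,55),\qquad\xi_1^\circ=(0,23,40,57),$$
and extend them by $\xi^\circ_t(j+4)=\xi_t^\circ(j)+80$. The radius $27.5$ produces $G_0$ from $\xi_0^\circ$, and the radius $37$ produces $G_1$ from $\xi_1^\circ$, both with margin at least $2.5$.

**Lemma 5.2.** *For every small $\eta>0$ there are $|\theta|<\eta$, $q\in(1,1+\eta)$, and positions $\xi_t$ within $\eta$ of $\xi_t^\circ$ with $\xi_t(j+4)=\xi_t(j)+80$, such that $Q_t\xi_t=\xi_{t+1}$ for the masses*
$$(m(0),\dots,m(3))=(6,\,1+\theta,\,8,\,1-\theta),\qquad m(j+4)=q\,m(j).$$

*Proof of Theorem 5.1.* Fix a small absolute $\eta$, apply Lemma 5.2, and put $o=\xi_0-\xi_1$.

*Closing the chain.* Keep the sites $0,\dots,4n$. Give site $0$ the new mass $m^*=m(0)(1+o(0)/o(1))$ and the time-independent position $z$ defined by
$$m^*\big(z-\xi_{t+1}(1)\big)=m(0)\big(\xi_t(0)-\xi_{t+1}(1)\big),\qquad t=0,1.$$
The choice of $m^*$ makes these two equations consistent, and they preserve the averaging equations at site $1$. Treat site $4n$ in the same way, using its neighbor $4n-1$. Since $o(0)=O(\eta)$ and $|o(1)|,|o(3)|=2+O(\eta)$, the two positions change by $O(\eta)$ and the two masses by factors $1+O(\eta)$.

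Now reflect masses and positions repeatedly about both ends. The graphs $G_t$ are invariant under these reflections. The equation $Q_t\xi_t=\xi_{t+1}$ holds at the *junctions* $4n\mathbb Z$ by symmetry, and hence everywhere. The masses are $8n$-periodic, and $\xi_t(j+8n)=\xi_t(j)+2\pi R$ with $R\asymp n$. All nonzero entries of $Q_t$ are at least $c$.

*Wrapping it around a circle.* Let $y_0(j)=Re^{\mathrm i\xi_0(j)/R}$ and $y_{t+1}=Q_ty_t$. We claim that, for a constant $\sigma\ge0$ and $R_t=R(1-\sigma/(2R^2))^t$,
$$\big|y_t(j)-R_te^{\mathrm i\xi_t(j)/R}\big|\le C(1+\sqrt t)/R\qquad(t\le R^2).\tag{5.1}$$

Let $v_t(j)$ be the variance of $\xi_t$ under $Q_t(j,\cdot)$. For the unmodified chain, time modulo $2$ and site modulo $4$ form an irreducible finite Markov chain. Its Poisson equation gives a constant $\sigma\ge0$ and a periodic function $\psi$ with
$$\psi_{t+1}=Q_t\psi_t+v_t-\sigma.$$
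Restrict $\psi$ to $0,\dots,4n$ and reflect it. For the modified chain, the equation then holds up to a bounded error supported within one site of the junctions.

Put $\tilde y_t=R_te^{\mathrm i\xi_t/R}(1-\psi_t/(2R^2))$. Expand $Q_t\tilde y_t(j)$ about $\xi_{t+1}(j)$. The linear term vanishes, so
$$|Q_t\tilde y_t(j)-\tilde y_{t+1}(j)|\le CR^{-2}+CR^{-1}\mathbf 1\{\operatorname{dist}(j,4n\mathbb Z)\le1\}.\tag{5.2}$$

These errors accumulate along the backward walk defined by $Y_t=j$ and $Y_s\sim Q_s(Y_{s+1},\cdot)$. As $s$ decreases, $S_s=\xi_s(Y_s)$ is a martingale with bounded increments. Let $\zeta$ range over the junction positions, which are $\pi R$ apart, and set
$$F(x)=\sum_{\zeta\ge S_t}(x-\zeta)_++\sum_{\zeta<S_t}(\zeta-x)_+\le|x-S_t|+|x-S_t|^2/R .$$
The function $F$ is convex and vanishes at $S_t$. A step taken from a junction raises its conditional expectation by at least $c$. So the expected number of such steps is at most $C\,\mathbb EF(S_0)\le C\sqrt t$.

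From a site next to a junction, the walk moves to that junction with probability at least $c$. Hence the expected time spent within one site of the junctions is at most $C(1+\sqrt t)$. Summing (5.2) along the walk proves (5.1).

*Realizing the process.* Take $n=\lfloor c\log N\rfloor$ with $c$ so small that the masses on one period, scaled to have sum $N$, are all at least $n^3$. Round them up or down to integers with sum $N$, and place that many points at each $y_0(j)$.

Rounding changes the entries of $Q_t$ by $O(n^{-3})$. Neighbors are at bounded distance, so this adds an error $O(n^{-3})$ per step as long as the graphs are $G_t$.

Let $t\le c_1R^2$, with $c_1$ small and $n$ large. By (5.1) and induction on $t$, clusters at most two sites apart stay within $1$ of their reference distance, and all other pairs stay more than $50$ apart. So the box kernels do produce the graphs $G_t$. The clusters $0$ and $4n$ remain at distance greater than $R\ge\frac12\operatorname{diam}\mathsf X_0$.

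*The gap.* The nonzero eigenvalues of $P_t$ are those of the rounded $Q_t$ on $\mathbb Z/8n\mathbb Z$. Up to normalization, its stationary weights are comparable to $q^{|j|/2}$ for $|j|\le4n$. For $0\le j<4n$, Cauchy–Schwarz gives
$$(f(j)-f(4n))^2\le C\sum_{k=j}^{4n-1}q^{(k-j)/4}\,(f(k+1)-f(k))^2,$$
where $C$ is absolute because $q>1$ has been fixed. Multiplying by $q^{j/2}$ and summing over $j$ gives
$$\sum_{j=0}^{4n}q^{j/2}(f(j)-f(4n))^2\le C\sum_{k=0}^{4n-1}q^{k/2}(f(k+1)-f(k))^2 .$$
The same holds on the other half of the ring. So the variance is at most $C$ times the Dirichlet form, and $\gamma_t\ge\delta_0$. ∎

### 5.2. A high-dimensional process

**Theorem 5.3.** *Whenever $\Lambda$ is large enough, there are $N$ points in $\mathbb R^d$ and a single log-concave profile, used at every step, such that $\lambda_{t,2}\le\Lambda^{-c}$ and $\operatorname{diam}\mathsf X_t>\frac12\operatorname{diam}\mathsf X_0$ for all $t\le\Lambda^c$.*

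In this process, clusters climb a tree toward a heavy root, which gives the gap. The leaves are refilled by points that wait between two leaves and are released at prescribed times. Put $\omega=1/100$.

**Lemma 5.4.** *For all large $n$ divisible by $200$ and all integers $1\le\Delta\le e^{cn}$, there is a $\Delta$-regular bipartite graph on at most $2^n$ unit vectors of $\mathbb R^n$, whose sides have equal size, a power of two, such that:*

1. *distinct vertices have inner product at most $3\omega$ in absolute value;*
2. *adjacent vertices have inner product exactly $\omega$;*
3. *distinct vertices with a common neighbor have inner product at most $\omega/2$.*

*Proof of Theorem 5.3.* Let $k$ be the largest power of two with $k^5\le e^{cn}$. Apply Lemma 5.4 with $\Delta=k^5$, and put $T=\lfloor k^{1/5}\rfloor$ and $\eta=T/k$.

*The sites.* Split each side of the graph into groups of $k^2$ vertices, and each group into $k$ subgroups of size $k$. Together with a root, this defines a tree of depth three whose leaves are the vertices.

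Label each leaf by its own vector. Label the groups and subgroups by unit vectors in four further orthogonal spaces, one for each level and side, with pairwise inner products at most $\omega/20$ in absolute value. Random sign vectors achieve this in dimension $O(n)$. The *site* $z_\nu$ of a node is the sum of the labels on its path from the root, and the site of the root is $0$.

For an edge $e=\{b,b'\}$ of the graph, $|z_b-z_{b'}|=2\ell$, where $\ell^2=(3-\omega)/2$. Let $y_e$ be the midpoint. Call two edges *parallel* if they join the same two groups. Expanding inner products gives these squared distances:

| Pair | Squared distance |
|---|---|
| parent and child | $1$ |
| $y_e$ and an end of $e$ | $\ell^2$ |
| any other two distinct nodes | $\ge2-7\omega$ |
| $y_e$ and a proper ancestor of an end of $e$ | $\ell^2+\omega$ |
| $y_e$ and any remaining node | $\ge5/2-7\omega$ |
| nonparallel midpoints, edges sharing an end | $\ge\ell^2+\omega/5$ |
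| nonparallel midpoints, disjoint edges | $\ge2-10\omega$ |

All distances in the last five rows exceed $\ell+\omega/15$.

*The kernel and the points.* Put $s_*=\omega/100$, $J=1+1/T$ and $L=\ell(1+1/J)$, and take
$$g(r)=(1-r/L)\,\mathbf 1_{r\le\ell+s_*}.$$
This profile is log-concave and at least $1/3$ on its support. We say that two points *see* each other if their kernel value is positive.

Consider a point on an edge, at offset $s$ from the midpoint, that sees equal masses at the two ends and nothing else. The two weights are proportional to $L-\ell\pm s$, so its new offset is $Js$.

Place $\Delta$, $k\Delta$ and $k^2\Delta$ points at each leaf, subgroup and group, respectively. For each edge, each of its ends $b$, and each $\tau\in\{0,\dots,T-1\}$, place one *waiting point* at offset $s_*J^{1/2-\tau}$ toward $b$. So far there are at most $e^{Cn}$ points. Put all remaining points at the root. For a suitable $n\asymp\log\Lambda$, the construction fits in $\mathbb R^d$, and the root holds at least $k$ times as many points as the rest.

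In the *ideal motion*, points at nodes move to the parent, and points at the root stay. A waiting point multiplies its offset by $J$ until time $\tau$. At that time its offset first exceeds $s_*$, so it loses sight of the far end and jumps to $z_b$. The number of points at every node other than the root is then constant up to time $T$.

Ideal offsets are at most $2s_*$ and differ from $s_*$ by at least $c/T$. Since $5s_*<\omega/15$, errors of size $o(1/T)$ do not change who sees whom, except between waiting points on parallel edges.

*The errors.* We show by induction that the true motion stays within $O(T^3/k)=o(1/T)$ of the ideal one up to time $T$.

A point at a leaf sees $k\Delta$ points at its parent and at most $(2T+1)\Delta$ others. So it gives weight $1-O(\eta)$ to the points at its parent. The same holds at subgroups and groups. Points at groups and at the root give weight $1-O(\eta)$ to the original root points. A waiting point sees $\Delta$ points at one or both ends of its edge, and at most $2Tk^4=2\eta\Delta$ others.

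Every point assigned to a node at time $t+1$ is therefore within $O(\eta)$ of the convex hull of the points assigned to that node at time $t$. So the errors at nodes are $O(T\eta)$.

It follows that each waiting point stays within $O(T\eta)$ of its edge, and that its offset obeys $s_{t+1}=Js_t+O(T\eta)$. Since $J^T\le e$, its error is $O(T^2\eta)=O(T^3/k)$. This closes the induction. All sites remain occupied, so the diameter changes by $o(1)$.

*The gap.* Fix $t<T$. From any point, four steps of $P_t$ lead to an original root point with probability $1-O(\eta)$. These points coincide, so they are equally likely. Doeblin's bound gives $\lambda_{t,2}^4=O(\eta)=O(T^{-4})$. Since $T\ge\Lambda^c$, the theorem follows after decreasing $c$. ∎

## 6. Discussion

For radial kernels, a spectral gap bounds the condensation time with no control of the degrees. The bound is polynomial in $N$ for all profiles. For log-concave profiles in fixed dimension it is $O(\log^2N)$, and this is optimal for $d\ge2$. The proof replaces the degree-weighted norms of [10] by one unweighted moment that decreases for every bandwidth. When the degree variation is summable, the asymptotic ratio in (2.3) can still be better than ours, although its prefactor depends on the trajectory.

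We have not determined the best exponents of $\delta$ and $\Lambda$, or the order of the halving time on the line. Our slow examples use truncated kernels, and we do not know whether the Gaussian kernel allows a better dependence on the dimension. It is also open whether density-normalized kernels admit a bound polylogarithmic in $N$.

## Appendix A. Proof of Lemma 5.2

The matrix $Q_1Q_0$ commutes with the shift by $4$ and induces an irreducible chain on $\mathbb Z/4\mathbb Z$. By the Poisson equation, there is a unique pair $(\xi_0,b)$ with
$$Q_1Q_0\xi_0=\xi_0+b,\qquad\xi_0(j+4)=\xi_0(j)+80,\qquad\xi_0(0)=0.$$
It depends continuously on $(\theta,q)$. Put $\xi_1=Q_0\xi_0$.

At $(\theta,q)=(0,1)$ we have $b=0$ and $\xi_t=\xi_t^\circ$. Indeed, at site $1$,
$$(25+8\cdot40)/15=23,\qquad(23+8\cdot40+57)/16=25,$$
and the other sites follow by symmetry. The reflection $j\mapsto-j$ gives $b(-\theta,1)=-b(\theta,1)$.

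We claim that $b(\theta,1)\ne0$ for small $\theta\ne0$. Suppose that $b(\theta,1)=0$, and let $o=\xi_0-\xi_1$. Then
$$\sum_{l\sim j\text{ in }G_t}m(l)\big(\xi_t(l)-\xi_{t+1}(j)\big)=0.\tag{A.1}$$
Multiply by $m(j)$ and sum over a period. By the symmetry of the graph,
$$\sum_{j=0}^3m(j)\,o(j)\sum_{l\sim j\text{ in }G_t}m(l)=0\qquad(t=0,1).$$
Subtracting these two identities gives $o(3)=-o(1)$.

Put $u=\xi_1(3)-\xi_0(1)=\xi_0(3)-\xi_1(1)$. The difference of the two equations (A.1) at site $j$ shows that $\sum_{|l-j|\le1}m(l)(o(l)+o(j))$ equals
$$0,\quad(1-\theta)u,\quad0,\quad-(1+\theta)u\qquad\text{for }j=0,1,2,3.$$
The even sites give $o(0)=-\theta o(1)/7$ and $o(2)=-\theta o(1)/9$. Adding the equations for the odd sites gives $12o(0)+16o(2)+4\theta o(1)=-2\theta u$. Hence
$$\theta\,\big(\tfrac{16}{63}o(1)+u\big)=0.$$
For small $\theta$, $o(1)$ is near $2$ and $u$ is near $32$. So $\theta=0$, which proves the claim.

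Fix a small $\theta_0>0$. For $q>1$ close enough to $1$, the numbers $b(\theta_0,q)$ and $b(-\theta_0,q)$ have opposite signs. So $b(\theta,q)=0$ for some $|\theta|<\theta_0$. By continuity, the positions are within $\eta$ of the reference ones if $\theta_0$ and $q-1$ are small. ∎

## Appendix B. Proof of Lemma 5.4

We use a random linear code. Let $r=\lfloor2\omega^2n/\log2\rfloor$, and let $A:\mathbb F_2^r\to\mathbb F_2^n$ be a uniformly random linear map. Put $u(a)=n^{-1/2}\big((-1)^{(Aa)_i}\big)_{i\le n}$. Then $\langle u(a),u(a')\rangle=\beta(a+a')$, where $\beta(a)$ is the mean of the signs $(-1)^{(Aa)_i}$. The words $Aa$ with $a\ne0$ are uniform and pairwise independent.

Each of the following events has probability tending to one.

1. All $a\ne0$ have $|\beta(a)|\le3\omega$. By Hoeffding's inequality, the failure probability is at most $2^{r+1}e^{-9\omega^2n/2}$.

2. The set $S=\{a:\beta(a)=\omega\}$ has at least half its expected size $M$. The standard lower bound on binomial coefficients gives $\Pr(\beta(a)=\omega)\ge e^{-\omega^2n}/(n+1)$, so $M\ge e^{\omega^2n/2}$. Chebyshev's inequality then applies.

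3. At most $nM^2e^{-cn}$ pairs of distinct $a,a'\in S$ are *bad*, meaning that $\beta(a+a')>\omega/2$. Given $a,a'\in S$, the two sign vectors are distributed as independent sequences of independent signs of mean $\omega$, each conditioned on having empirical mean $\omega$. Each conditioning event has probability at least $1/(n+1)$. By Hoeffding's inequality, the pair is bad with probability at most $(n+1)^2e^{-n(\omega/2-\omega^2)^2/2}$. Now apply Markov's inequality.

Fix a map $A$ with all three properties. By Turán's theorem, $S$ has a subset with no bad pair and of size at least $|S|^2/(|S|+2nM^2e^{-cn})$, which is exponential in $n$. By averaging, some linear functional equals $1$ on at least half of this subset.

Choose $\Delta$ of those elements as generators. Their Cayley graph on $\mathbb F_2^r$ is $\Delta$-regular and bipartite, with sides of size $2^{r-1}$. The vectors $u(a)$ have the three required properties. ∎
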